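# Regression rank scores in nonlinear models without truncation or tail conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the model $Y_i=\theta_0+g(\mathbf x_i,\boldsymbol\theta)+e_i$, $i=1,\dots,n$, Jurečková (2008) approximated the regression rank scores process by Hájek's rank process on $[\varepsilon,1-\varepsilon]$ and left open its extension to $(0,1)$. We obtain the extension from a finite-sample inequality valid for all continuous error distributions. For bounded regressors, the untruncated Wilcoxon, normal and Chernoff–Savage scores have the usual asymptotic representation under every error density. In the linear model, Hoeffding's condition on a monotone score function is necessary and sufficient for the representation to hold under all positive continuous densities. Under von Mises tails, including the Cauchy ones, every monotone square-integrable score function can be used. We apply the results to tests with a nuisance nonlinear regression.

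## 1. Introduction

Let the observations follow the model
$$Y_i=\theta_0+g(\mathbf x_i,\boldsymbol\theta)+e_i,\qquad i=1,\dots,n,\tag{1.1}$$
with known $\mathbf x_i$, unknown $\theta_0\in\mathbb R$ and $\boldsymbol\theta\in\Theta\subset\mathbb R^p$, and i.i.d. errors with an unknown distribution function $F$. For linear $g$, Gutenbrunner and Jurečková [4] obtained the regression rank scores as duals of the regression quantiles of Koenker and Bassett [15]. Tests are built by integrating them with respect to a score function $\varphi$, and the difficulty lies at the levels near 0 and 1.

Gutenbrunner et al. [5] admitted score functions with $|\varphi'(u)|\le C(u(1-u))^{-1-\delta}$, $\delta<\frac14$, for smooth light-tailed densities. Hallin and Jurečková [7] gave the analogue for autoregression. Jurečková [10] reached heavy tails by censoring $\varphi$ at levels depending on $n$. Such restrictions persist in recent work: Jurečková, Koul and Picek [12] assume exponential tails, and Hudecová and Šiman [9] trim the scores.

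Nonlinear regression quantiles were studied by Jurečková and Procházka [13], and related rank scores for time series by Mukherjee [17]. The work closest to ours is Jurečková [11]. She defined the rank scores of model (1.1) and approximated their process by Hájek's on a fixed interval $[\varepsilon,1-\varepsilon]$, for a symmetric, positive, bounded density with a bounded derivative. Her Remark 2.2 raises the problem of passing to $(0,1)$.

We solve this problem by comparing the two vectors of scores directly in the $\ell_1$ norm (Theorem 3.1). The comparison does not require the extreme regression quantiles to be consistent. It leads to the following results.

- If the tested regressors are bounded, every $\delta<\frac12$ is allowed above, and $F$ only needs to have a density (Theorem 3.2).
- For the regressors of [11] and von Mises tails, the approximation holds on $(0,1)$ in weighted supremum norms, and for all monotone square-integrable $\varphi$ (Theorem 3.3).
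- Without tail conditions, square integrability is not enough. In the linear model the exact requirement is $\int(u(1-u))^{1/2}d\varphi(u)<\infty$ (Theorems 3.2 and 3.4). This condition was introduced by Hoeffding [8] for the centering of ordinary rank statistics.

To our knowledge, these results are new even for linear $g$. As in [11], the gradient of $g$ is bounded, so we do not cover the slowly growing linear designs permitted in [5].

## 2. Regression rank scores on the whole unit interval

Write $g_i(\mathbf t)=g(\mathbf x_i,\mathbf t)$, and let $\dot g_i$ be its gradient. The design may depend on $n$. The following conditions are assumed throughout.

**(A.1)** The set $\Theta$ is convex and contains $\boldsymbol\theta$ in its interior. On $\Theta$,
$$\|\dot g_i(\mathbf t)\|\le K,\qquad \|\dot g_i(\mathbf t_1)-\dot g_i(\mathbf t_2)\|\le L\|\mathbf t_1-\mathbf t_2\|.$$
Either $\Theta$ is compact, and we take $L>0$, or $\Theta=\mathbb R^p$, $g_i(\mathbf t)=\mathbf x_i'\mathbf t$ and $L=0$. The latter is called the *linear case*.

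**(A.2)** For some $c_0>0$ and all $s\in\mathbb R$, $\mathbf t\in\Theta$,
$$n^{-1}\sum_i[s+g_i(\mathbf t)-g_i(\boldsymbol\theta)]^2\ge c_0\|\mathbf t-\boldsymbol\theta\|^2 .$$

**(A.3)** $F$ is continuous.

The bounds in (A.1) and (A.2) follow from conditions (A.1) and (A.5) of [11]. Monotonicity of $g$ is not needed.

Put $\rho_\alpha(x)=x(\alpha-\mathbb 1[x<0])$. Let $(\hat s,\hat{\mathbf t})=(\hat s(\alpha),\hat{\mathbf t}(\alpha))$ minimize $\sum_i\rho_\alpha(Y_i-s-g_i(\mathbf t))$ over $\mathbb R\times\Theta$. The *regression rank scores* are numbers $\hat a_i(\alpha)\in[0,1]$ such that, with $\hat\psi_i=\hat a_i(\alpha)-(1-\alpha)$,
$$\hat a_i(\alpha)=\begin{cases}1&\text{if }Y_i>\hat s+g_i(\hat{\mathbf t}),\\0&\text{if }Y_i<\hat s+g_i(\hat{\mathbf t}),\end{cases}\tag{2.1}$$
$$\sum_i\hat\psi_i=0,\qquad \sum_i\hat\psi_i\,\dot g_i(\hat{\mathbf t})'(\mathbf t-\hat{\mathbf t})\le0\quad\text{for all }\mathbf t\in\Theta.\tag{2.2}$$

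Such numbers exist (cf. El-Attar et al. [3]). Indeed, the derivative of the criterion in the direction $(s,\mathbf t-\hat{\mathbf t})$ is nonnegative. It equals the maximum of $-\sum\hat\psi_i[s+\dot g_i(\hat{\mathbf t})'(\mathbf t-\hat{\mathbf t})]$ over the compact convex set given by (2.1), so the minimax theorem yields (2.2).

If $\hat{\mathbf t}$ is interior to $\Theta$, then $\sum\hat\psi_i\dot g_i(\hat{\mathbf t})=\mathbf 0$, and we recover the equations of [11]. The inequality is needed because extreme regression quantiles can reach the boundary. Our results apply to every choice of minimizers and scores that is jointly measurable in $\alpha$ and the data.

For compact $\Theta$ we shall also mention *localized scores*. They are obtained by replacing $\Theta$ with $\Theta_n=\{\mathbf t\in\Theta:\|\mathbf t-\tilde{\boldsymbol\theta}_n\|\le n^{-1/4}\}$, where $\tilde{\boldsymbol\theta}_n\in\Theta$ is a $\sqrt n$-consistent estimator, such as the one in Section 4. Scores are not localized unless we say so.

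Let $R_i$ be the rank of $e_i$. Hájek's scores [6] and their centered versions are
$$a_i^*(\alpha)=\min\{1,(R_i-n\alpha)^+\},\qquad \psi_i^*=a_i^*(\alpha)-(1-\alpha).$$
Let $\mathbf z_i=\mathbf z_{ni}\in\mathbb R^r$ be nonrandom. We always assume (Z.1) below, and sometimes (Z.2).

**(Z.1)** $\sum_i\|\mathbf z_i\|^2=O(n)$ and $\max_i\|\mathbf z_i\|=o(n^{1/2})$.

**(Z.2)** $\max_i\|\mathbf z_i\|=O(1)$.

Let $\hat{\mathbf z}_i$ be the least squares fit of $\mathbf z_i$ on $\mathbf v_i=(1,\dot g_i(\boldsymbol\theta)')'$, and put $\mathbf d_i=\mathbf z_i-\hat{\mathbf z}_i$. Letting $\mathbf t\to\boldsymbol\theta$ in (A.2) shows that $n^{-1}\sum\mathbf v_i\mathbf v_i'$ is uniformly positive definite. Hence the $\hat{\mathbf z}_i$ are bounded, and the $\mathbf d_i$ satisfy (Z.1).

The approximation error studied in [11, Corollary 3.2] is
$$\Gamma_n(\alpha)=n^{-1/2}\sum_i[\mathbf z_i\hat\psi_i(\alpha)-\mathbf d_i\psi_i^*(\alpha)].$$
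By a *score function* we mean a difference $\varphi$ of two nondecreasing square-integrable functions on $(0,1)$. Define
$$\hat b_i=\int_0^1\hat\psi_i\,d\varphi,\qquad b_i^*=\int_0^1\psi_i^*\,d\varphi=n\int_{(R_i-1)/n}^{R_i/n}\varphi(u)\,du-\int_0^1\varphi(u)\,du,$$
$$\mathbf S_n=n^{-1/2}\sum_i\mathbf z_i\hat b_i,\qquad \mathbf S_n^*=n^{-1/2}\sum_i\mathbf d_ib_i^* .$$
The integrals converge because $|\hat\psi_i|$ and $|\psi_i^*|$ are at most $n\min(\alpha,1-\alpha)$. We seek conditions under which
$$\sup_{0<\alpha<1}\frac{\|\Gamma_n(\alpha)\|}{(\alpha(1-\alpha))^{\nu}}\xrightarrow{p}0\qquad\text{for all }0\le\nu<\tfrac12,\tag{2.3}$$
$$\mathbf S_n-\mathbf S_n^*=\int_0^1\Gamma_n\,d\varphi\xrightarrow{p}\mathbf 0.\tag{2.4}$$
We use three increasingly strong conditions on $F$.

**(F.1)** $F$ has a density $f$.

**(F.2)** $F$ has a positive continuous density $f$ on $\mathbb R$.

**(F.3)** In addition to (F.2), $f$ is continuously differentiable for large $|x|$. The function $(F/f)'$ has a finite limit at $-\infty$, and $((1-F)/f)'$ has a finite limit at $+\infty$.

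**Remark 2.1.** Condition (F.3) is the von Mises condition of extreme value theory. It holds for the normal, logistic, Laplace and all Student distributions. Chernozhukov [2] uses related conditions for linear regression quantiles of intermediate order.

## 3. Properties of untruncated rank statistics

Changing $(Y_i,g_i,\alpha,\hat a_i)$ into $(-Y_i,-g_i,1-\alpha,1-\hat a_i)$ preserves our assumptions, so the proofs treat $\alpha\le\frac12$. Arguing coordinatewise, we take $r=1$. We discard the null event that two errors coincide. Up to Theorem 3.1, the constants $C$ depend only on $p,K,L,c_0$ and $\Theta$.

We start with two lemmas on the design and the ranks. For $\mathbf t\ne\boldsymbol\theta$, let $y_i(\mathbf t)$ be the numbers $[g_i(\mathbf t)-g_i(\boldsymbol\theta)]/\|\mathbf t-\boldsymbol\theta\|$, centered at their average.

**Lemma 3.1.** *There are constants $\eta,\kappa>0$ and a nonrandom family $\mathcal A$ of at most $C$ subsets of $\{1,\dots,n\}$, each of size at least $\kappa n$, with the following property. For every $\mathbf t\ne\boldsymbol\theta$, each of the sets $\{i:y_i(\mathbf t)\ge2\eta\}$ and $\{i:y_i(\mathbf t)\le-2\eta\}$ contains a member of $\mathcal A$.*

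*Proof.* The $y_i$ have mean zero and mean square at least $c_0$, and $|y_i|\le2K$. Their positive and negative parts therefore have means at least $c_0/(4K)$. With $\eta=c_0/(24K)$ and $\kappa=c_0/(16K^2)$, both sets $\{i:\pm y_i\ge3\eta\}$ have at least $\kappa n$ elements.

Before centering, $y_i$ equals $\int_0^1\mathbf u'\dot g_i(\boldsymbol\theta+s(\mathbf t-\boldsymbol\theta))\,ds$, where $\mathbf u$ is the unit vector in the direction of $\mathbf t-\boldsymbol\theta$. This is Lipschitz in $(\mathbf u,\mathbf t)$, and in the linear case it depends on $\mathbf u$ only. So the set of vectors $(y_i(\mathbf t))_i$ contains an $\eta$-net in the maximum norm with at most $C$ elements. Take the two sets above for each element of the net. $\square$

Let $\mathcal W\subset\mathbb R^n$ consist of the indicators of the members of $\mathcal A$ and of the $p$ coordinate vectors of each of the arrays
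$$(\dot g_i(\boldsymbol\theta))_i,\qquad \Big(\frac{\dot g_i(\mathbf t)-\dot g_i(\boldsymbol\theta)}{\|\mathbf t-\boldsymbol\theta\|^{1/2}}\Big)_i,\quad \mathbf t\in\Theta\setminus\{\boldsymbol\theta\}.$$
With $k=\lceil n\alpha\rceil$, put
$$P_l(w)=\sum_{i:R_i\le l}(w_i-\bar w),\qquad M(\alpha)=1+\max_{l\le\min(2k,n)}\sup_{w\in\mathcal W}|P_l(w)|,$$
and $H(\alpha)=\min\{M(\alpha),n\alpha\}$. Both $M$ and $H$ are nondecreasing and depend on the errors only through their ranks.

**Lemma 3.2.** *We have $\mathbb EM(\alpha)^2\le Ck$ and $\mathbb EH(\alpha)^2\le Cn\alpha$. Moreover, for all $\mathbf t\in\Theta$,*
$$\Big\|\sum_i\dot g_i(\mathbf t)\psi_i^*\Big\|\le CH,\qquad \Big\|\sum_i[\dot g_i(\mathbf t)-\dot g_i(\boldsymbol\theta)]\psi_i^*\Big\|\le C(L\|\mathbf t-\boldsymbol\theta\|)^{1/2}M.\tag{3.1}$$

*Proof.* The quotients defining $\mathcal W$ are uniformly Hölder of order $\frac12$ in $\mathbf t$, and they vanish in the linear case. Thus $\mathcal W$ is bounded in the maximum norm, with covering numbers at most $C\epsilon^{-2p}$ for $\epsilon\le1$.

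If the $l$ indices were drawn with replacement, the entropy maximal inequality [18, Theorem 2.14.1] would give $\mathbb E\sup_wP_l(w)^2\le Cl$. Drawing without replacement does not increase the mean of a convex function of a vector sum (Hoeffding's inequality, [18, Proposition A.1.9]), so the bound holds here too.

Since $P_l(w)/(n-l)$ is a martingale, Doob's inequality gives $\mathbb E\max_{l\le j}\sup_wP_l(w)^2\le Cj$ for $j\le n/2$. The indices $l>n/2$ are handled by reversing the ranks. This proves the moment bounds.

Finally, $-\sum w_i\psi_i^*$ is a convex combination of $P_{k-1}(w)$ and $P_k(w)$, and $\sum|\psi_i^*|\le2n\alpha$. This gives (3.1). $\square$

Let $e_{(k)}$ be the $k$-th smallest error. Suppressing $\alpha$, write
$$E_i=e_i-e_{(k)},\qquad \Delta_i=\hat s-\theta_0+g_i(\hat{\mathbf t})-g_i(\boldsymbol\theta)-e_{(k)},\qquad \tau=\|\hat{\mathbf t}-\boldsymbol\theta\|,$$
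$$\delta_i=a_i^*(\alpha)-\hat a_i(\alpha),\qquad D=\sum_i|\delta_i|.$$
The $i$-th residual is $E_i-\Delta_i$. If $\tau>0$, then $\Delta_i=\mu+\tau y_i(\hat{\mathbf t})$, where $\mu$ is the average of the $\Delta_i$. Call the level $\alpha$ *regular* if $L\tau\le\eta/2$. In the linear case every level is regular.

The next lemma is deterministic.

**Lemma 3.3.**

(a) *$D\le2n\alpha$. If $D>0$, then $\max_i|\Delta_i|\le2K\tau$. Also, $\delta_i=0$ unless $|E_i|\le2K\tau$.*

(b) *$\sum_i|\Delta_i-E_i||\delta_i|\le C\tau M$.*

(c) *Let $N^\pm=\#\{i:0<\pm E_i\le\eta\tau\}$. Then $\min(N^+,N^-)\le C_0M$ for a constant $C_0$. Consequently, if $l=\lfloor C_0M\rfloor+1<k$, then $\eta\tau\le e_{(k+l)}-e_{(k-l)}$.*

(d) *At every regular level, $D\le CH$.*

*The same holds for localized scores whenever $\boldsymbol\theta\in\Theta_n$.*

*Proof.* (a) By (2.1),
$$\delta_i>0\ \Rightarrow\ 0\le E_i\le\Delta_i,\qquad \delta_i<0\ \Rightarrow\ \Delta_i\le E_i\le0.\tag{3.2}$$
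Since $\sum\delta_i=0$, we have $D/2=\sum\delta_i^-=\sum\delta_i^+\le\sum(1-\hat a_i)=n\alpha$. If $D>0$, then $\min\Delta_i\le0\le\max\Delta_i$, while the range of the $\Delta_i$ is at most $2K\tau$. This proves (a).

If $\tau=0$, at most one $\delta_i$ is nonzero, so $D=0$ and the other claims are trivial. Assume $\tau>0$.

(b) We have $\rho_\alpha(E_i)=E_i\psi_i^*$ and $\rho_\alpha(E_i-\Delta_i)=(E_i-\Delta_i)\hat\psi_i$. These give a form of Knight's identity [14], and by minimality,
$$0\ge\sum_i[\rho_\alpha(E_i-\Delta_i)-\rho_\alpha(E_i)]=\sum_i(\Delta_i-E_i)\delta_i-\sum_i\Delta_i\psi_i^* .$$
Each $(\Delta_i-E_i)\delta_i$ is nonnegative by (3.2). The last sum equals $\sum[g_i(\hat{\mathbf t})-g_i(\boldsymbol\theta)]\psi_i^*$, which is at most $C\tau M$ by (3.1).

(c) Suppose $\mu\ge0$. By Lemma 3.1, $\Delta_i\ge2\eta\tau$ on some $A\in\mathcal A$. Put $N=\min(N^+,k)$. At least $\kappa N-2M$ of the indices with ranks $k+1,\dots,k+N$ belong to $A$. Each of them has $\delta_i=1$ and $\Delta_i-E_i\ge\eta\tau$. By (b), $N\le C_0M$, and this suffices because $N^-<k$. If $\mu<0$, the same argument with the ranks $k-N^-,\dots,k-1$ gives $N^-\le C_0M$.

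(d) Use (3.2), $\sum\delta_i=0$ and Taylor's formula, and then (2.2) with $\mathbf t=\boldsymbol\theta$ and (3.1):
$$\sum_i|\Delta_i||\delta_i|\le\sum_i(\psi_i^*-\hat\psi_i)\,\dot g_i(\hat{\mathbf t})'(\hat{\mathbf t}-\boldsymbol\theta)+\tfrac12L\tau^2D\le C\tau M+\tfrac12L\tau^2D .$$
At a regular level, the indices with $|\Delta_i|>\eta\tau$ therefore contribute at most $CM+D/4$ to $D$. By (3.2), the others contribute at most $1+N^+$ to $\sum\delta_i^+$ and at most $1+N^-$ to $\sum\delta_i^-$. Hence
$$D/2\le1+\min(N^+,N^-)+CM+D/4,$$
and (a) and (c) complete the proof. $\square$

**Theorem 3.1.** *For every continuous $F$ and $0<u\le\frac12$,*
$$\mathbb E\int_0^u\sum_i|\hat a_i(\alpha)-a_i^*(\alpha)|\,d\alpha\le Cn^{1/2}u^{3/2}.$$
*In the linear case, moreover,*
$$\mathbb E\sup_{\alpha\le u}\Big(\sum_i|\hat a_i(\alpha)-a_i^*(\alpha)|\Big)^2\le Cnu.$$
*The constant does not depend on $n$, $u$ or $F$. The same bounds hold on $[1-u,1)$.*

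*Proof.* Lemmas 3.2 and 3.3(d) give the second claim, and they bound the contribution of the regular levels to the first. If $nu<1$, the first claim follows from $D\le2n\alpha$.

It remains to treat the irregular levels, which occur only for compact $\Theta$. At such a level $\alpha\le u$ we have $\eta\tau>c:=\eta^2/(2L)$. By Lemma 3.3(c), one of the intervals $[e_{(k)}-c,e_{(k)})$ and $(e_{(k)},e_{(k)}+c]$ contains at most $C_0M(u)$ errors. An interval of length $c$ contains at most $2C_0M(u)+2$ order statistics with this property. Each $k$ corresponds to a set of levels of measure at most $1/n$. So, for every interval $I$ of length $|I|$,
$$\operatorname{Leb}\{\alpha\le u:\ \alpha\text{ irregular},\ e_{(\lceil n\alpha\rceil)}\in I\}\le C(1+|I|)M(u)/n.\tag{3.3}$$

Since $\tau$ is bounded, (3.2) and Lemma 3.3(a) give
$$D=2\sum_i\delta_i^-\le2\sum_{j\le\lceil nu\rceil}\mathbb 1\big[e_{(j)}\le e_{(k)}\le e_{(j)}+C\big].$$
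By (3.3), for $nu\ge1$ the integral of $D$ over the irregular levels is at most $CuM(u)$. Take expectations. $\square$

We now turn to $\Gamma_n$. From here on, constants may also depend on $\boldsymbol\theta$, $F$ and the bounds on the $z_i$. With $V_n(\alpha)=n^{-1/2}\sum\hat z_i\psi_i^*$,
$$\Gamma_n=V_n-n^{-1/2}\sum_iz_i\delta_i=n^{-1/2}\sum_i\hat z_i\hat\psi_i-n^{-1/2}\sum_id_i\delta_i,\tag{3.4}$$
and $|V_n|\le Cn^{-1/2}H$ by (3.1).

For an interval $I$, write $F(I)=P(e_1\in I)$. For nonrandom weights $w$, put
$$\omega(w,I)=\sup_J\Big|\sum_iw_i\big(\mathbb 1[e_i\in J]-F(J)\big)\Big|,$$
where $J$ runs over the subintervals of $I$. Symmetrization, followed by Lévy's inequality conditionally on the errors, gives
$$\mathbb E\,\omega(w,I)^2\le CF(I)\sum_iw_i^2.\tag{3.5}$$
We also use the equicontinuity of weighted empirical processes (Koul [16, Theorem 2.2.1]). If $w$ satisfies (Z.1) and $\epsilon_n\to0$, then
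$$\sup\{\omega(w,I):F(I)\le\epsilon_n\}=o_p(n^{1/2}).\tag{3.6}$$

The next lemma uses the standard monotonicity argument for such processes (cf. [16]). Given $\gamma\in(0,1]$, partition the indices into at most $C\gamma^{-p}$ nonrandom classes, on each of which $d_i$ has constant sign and $\dot g_i(\boldsymbol\theta)$ varies by at most $\gamma$. Let $d^{(j)}$ equal $d$ on the $j$-th class and zero elsewhere, and put $W_\gamma(I)=\sum_j\omega(d^{(j)},I)$.

**Lemma 3.4.** *Let the interval $I$ contain $[e_{(k)}-2K\tau,e_{(k)}+2K\tau]$. For $f_0\ge0$, put $\zeta=\sup_{x,y\in I}|F(y)-F(x)-f_0(y-x)|$. Then*
$$n^{1/2}|\Gamma_n(\alpha)|\le W_\gamma(I)+Cn[\zeta+f_0\tau(\gamma+L\tau)]+C(L\tau)^{1/2}(D+M).\tag{3.7}$$
*For localized scores this holds whenever $\hat{\mathbf t}$ is interior to $\Theta_n$.*

*Proof.* We use the last form of (3.4). If $\hat{\mathbf t}$ is interior, then
$$\sum_i\dot g_i(\boldsymbol\theta)\hat\psi_i=\sum_i[\dot g_i(\boldsymbol\theta)-\dot g_i(\hat{\mathbf t})](\psi_i^*-\delta_i).$$
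Since $\sum\hat\psi_i=0$ and $L\tau\le C$, (3.1) bounds $|\sum\hat z_i\hat\psi_i|$ by the last term of (3.7). If $\hat{\mathbf t}$ is on the boundary of $\Theta$, then $L\tau$ is bounded away from zero, and the bound $|\sum\hat z_i\hat\psi_i|\le C(D+M)$ suffices.

To bound $\sum d_i\delta_i$, we may assume $D>0$. Let $\underline\Delta$ and $\overline\Delta$ be the extreme values of $\Delta_i$ in class $j$. Then $\overline\Delta-\underline\Delta\le\tau(\gamma+L\tau)$, and in this class
$$\mathbb 1[E_i<\underline\Delta]-\mathbb 1[E_i\le0]\le\delta_i\le\mathbb 1[E_i\le\overline\Delta]-\mathbb 1[E_i<0].$$
By Lemma 3.3(a), each bound has the form $\pm\mathbb 1[e_i\in J]$, with an interval $J\subset I$ not depending on $i$. Therefore
$$\Big|\sum_id_i^{(j)}(\delta_i-f_0\Delta_i)\Big|\le\omega(d^{(j)},I)+[\zeta+f_0\tau(\gamma+L\tau)]\sum_i|d_i^{(j)}|.$$
Sum over $j$, and note that $\sum d_i\mathbf v_i=\mathbf 0$ implies $|\sum d_i\Delta_i|\le CnL\tau^2$. $\square$

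**Lemma 3.5.** *If $F$ has a finite positive derivative at $\xi=F^{-1}(\alpha)$, then $\tau=O_p(n^{-1/2})$ and $\Gamma_n(\alpha)\xrightarrow{p}0$. Under (F.1) this applies to almost every $\alpha$. Under (F.2) both conclusions hold uniformly on $[\varepsilon,1-\varepsilon]$. The same is true for localized scores.*

*Proof.* In Lemma 3.3(c) we have $l=O_p(n^{1/2})$, so $F(e_{(k\pm l)})=\alpha+O_p(n^{-1/2})$. Hence $|e_{(k)}-\xi|+\tau=O_p(n^{-1/2})$. With probability tending to one, the level is regular and $\hat{\mathbf t}$ is interior. In particular, $D+M=O_p(n^{1/2})$.

For large $B$, Lemma 3.4 applies with probability close to one, with $f_0=F'(\xi)$ and $I=[\xi-Bn^{-1/2},\xi+Bn^{-1/2}]$. Here $\zeta=o(n^{-1/2})$, and $W_\gamma(I)=o_p(n^{1/2})$ for fixed $\gamma$ by (3.6). Thus $|\Gamma_n|\le o_p(1)+C\gamma f_0n^{1/2}\tau$, and $\gamma$ is arbitrary.

Under (F.2), all these estimates are uniform on $[\varepsilon,\frac12]$. Under (F.1), the points where $F$ has no finite positive derivative form a set of $F$-probability zero, so the corresponding levels have Lebesgue measure zero. $\square$

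The uniform part of Lemma 3.5 already contains the approximation of [11], without symmetry or differentiability of $f$. We now remove the truncation.

**Theorem 3.2.** *Assume (Z.2).*

(i) *Let $F$ have an arbitrary density. If $h>0$ is nonincreasing on $(0,\frac12]$ and $\int_0^{1/2}u^{1/2}h(u)\,du<\infty$, then*
$$\int_0^1\|\Gamma_n(\alpha)\|\,h(\min(\alpha,1-\alpha))\,d\alpha\xrightarrow{p}0.\tag{3.8}$$
*In particular, (2.4) holds for every locally absolutely continuous $\varphi$ such that $|\varphi'(u)|\le C(u(1-u))^{-1-\delta}$ for some $\delta<\frac12$.*

(ii) *Assume (F.2). In the linear case, and for localized scores, (2.3) holds, and (2.4) holds whenever*
$$\int_0^1(u(1-u))^{1/2}\,|d\varphi(u)|<\infty.\tag{3.9}$$

*Proof.* By (3.4) and Lemma 3.3(d),
$$|\Gamma_n|\le\min\{|\Gamma_n|,Cn^{-1/2}H\}+Cn^{-1/2}D\,\mathbb 1[\alpha\text{ irregular}].\tag{3.10}$$

(i) The first term on the right has second moment at most $C\alpha$. By Lemma 3.5 it tends to zero in probability, hence in mean, for almost every $\alpha$. By dominated convergence, its integral against $h$ tends to zero in mean.

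For the second term, Theorem 3.1 on dyadic intervals gives
$$n^{-1/2}\,\mathbb E\int_0^\varepsilon Dh\,d\alpha\le C\sum_{j\ge0}(2^{-j}\varepsilon)^{3/2}h(2^{-j-1}\varepsilon)\le C\int_0^\varepsilon u^{1/2}h(u)\,du,$$
which tends to zero with $\varepsilon$.

For $\alpha\in[\varepsilon,\frac12]$, all the $e_{(k)}$ lie in a fixed bounded interval with probability tending to one. By (3.3), the irregular levels in this range have measure $O_p(n^{-1/2})$. It therefore suffices to show that $\sup_\alpha D=o_p(n)$ for compact $\Theta$.

By Lemma 3.3(b), for each $\epsilon>0$,
$$D\le CM(\tfrac12)/\epsilon+\#\{i:|Y_i-\hat s-g_i(\hat{\mathbf t})|\le\epsilon\}.$$
Approximate $\hat{\mathbf t}$ by a point $\mathbf t$ of a fixed finite $\epsilon/K$-net of $\Theta$. The last count is at most the number of variables $Y_i-g_i(\mathbf t)$ in an interval of length $4\epsilon$. For fixed $\mathbf t$ these variables are independent. The argument for (3.5) shows that their counts are within $O_p(n^{1/2})$ of the expected counts, uniformly over intervals. Hence
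$$\sup_\alpha D/n\le\sup_x[F(x+4\epsilon)-F(x)]+o_p(1).$$
Since $F$ is uniformly continuous, (i) follows.

(ii) With probability tending to one, Lemma 3.3 applies and every level is regular. Then $|\Gamma_n|\le Cn^{-1/2}H$ on $(0,\frac12]$. By Lemma 3.2 and the monotonicity of $H$,
$$\mathbb E\sup_{\alpha\le\varepsilon}\frac{H(\alpha)}{n^{1/2}\alpha^\nu}\le C\sum_{j\ge0}(2^{-j}\varepsilon)^{1/2-\nu},\qquad \mathbb E\int_{(0,\varepsilon]}\frac{H}{n^{1/2}}\,|d\varphi|\le C\int_{(0,\varepsilon]}u^{1/2}|d\varphi(u)|.\tag{3.11}$$
Both bounds tend to zero with $\varepsilon$, and Lemma 3.5 covers the remaining levels. $\square$

For von Mises tails we can dispense with localization, with (3.9) and, in the setting of [11], with (Z.2).

**Theorem 3.3.** *Assume (F.3), and suppose that $\Theta$ is compact or that (Z.2) holds. Then (2.3) holds, and (2.4) holds for every score function.*

*Proof.* We may take $\varphi$ nondecreasing. By Lemma 3.5, it suffices to show that the contribution of $(0,\varepsilon]$ is negligible as $n\to\infty$ and then $\varepsilon\to0$. Only the left-tail part of (F.3) is used for this.

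Let $q_j$ be $2^{-j/2}$ times the $d\varphi$-measure of $B_j=(2^{-j-1},2^{-j}]$. Monotonicity and square integrability give $\sum_{j\ge1}2^{-j}\varphi(2^{-j})^2<\infty$, so
$$\sum_{j\ge1}q_j^2<\infty.\tag{3.12}$$
Put $\sigma=F/f$, so that $(\log F)'=1/\sigma$. Since $\sigma>0$, the limit of $\sigma'$ at $-\infty$ is nonpositive. Write $m=n\alpha$, and fix a large constant $m_0$.

*Step 1: the levels with $m\le m_0$.* We claim that
$$\sup_{\alpha\le m_0/n}|\Gamma_n(\alpha)|/(n^{1/2}\alpha)=O_p(1).\tag{3.13}$$
This makes these levels negligible in (2.3). It does so in (2.4) too, because $n^{1/2}\int_{(0,m_0/n]}\alpha\,d\varphi\to0$ by (3.12) and the Cauchy–Schwarz inequality.

By (3.4) and $D\le2n\alpha$, it is enough that the largest $|z_i|$, among the indices with $\delta_i\ne0$ at some such level, be $O_p(1)$. This is trivial under (Z.2), so let $\Theta$ be compact.

Let $l_0$ be the least integer such that each member of $\mathcal A$ contains more than $m_0$ indices of rank at most $l_0$. Then $l_0=O_p(1)$ and $l_0\ge k$. At most $m_0$ residuals are negative. So, if $\tau>0$, Lemma 3.1 gives
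$$\mu+2\eta\tau\le e_{(l_0)}-e_{(k)}.$$
On the other hand, $\rho_\alpha(x)=\alpha x+x^-$ and minimality give
$$-n\alpha\mu\le\sum_iE_i^-\le n\alpha(e_{(k)}-e_{(1)}).$$
Hence $2\eta\tau\le e_{(l_0)}-e_{(1)}$. By Lemma 3.3(a), $\delta_i=0$ unless
$$e_i\le x_n:=e_{(l_0)}+C\min\{1,e_{(l_0)}-e_{(1)}\}.$$

Both $nF(e_{(l_0)})$ and $F(e_{(l_0)})/F(e_{(1)})$ are $O_p(1)$. There are two cases.

- If $\lim\sigma'<0$, then $\sigma(x)\to\infty$ and $F(x+C)/F(x)\to1$ as $x\to-\infty$.
- If $\lim\sigma'=0$, then $F(x+s\sigma(x))/F(x)\to e^s$ for each $s$. At $x=e_{(1)}$ this gives first $e_{(l_0)}-e_{(1)}=O_p(\sigma(e_{(1)}))$, and then $F(x_n)/F(e_{(1)})=O_p(1)$.

In both cases $nF(x_n)=O_p(1)$, so only the $O_p(1)$ lowest ranks are involved. The value of $|z_i|$ at any fixed rank has mean $n^{-1}\sum|z_i|\le C$. This proves (3.13).

*Step 2: the levels $m_0/n<\alpha\le\varepsilon$.* Put $\xi=F^{-1}(\alpha)$, $f_0=f(\xi)$ and $\sigma_0=\sigma(\xi)$, so that $nf_0=m/\sigma_0$. Near $-\infty$, $\sigma'$ is bounded and $\sigma(x)=O(|x|)$. Since $f=F/\sigma$, there is $c_1>0$ such that, for small $\varepsilon$,
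$$\Big|\frac{f(x)}{f_0}-1\Big|\le C\,\frac{|x-\xi|}{\sigma_0}\le\frac12\quad\text{and}\quad F(x)\le2\alpha\qquad\text{if }|x-\xi|\le c_1\sigma_0.\tag{3.14}$$

With $J_\alpha=(-\infty,F^{-1}(2\alpha)]$, define
$$G(\alpha)=M(\alpha)+\omega(\mathbf 1,J_\alpha)+\omega(|z|,J_\alpha).$$
This function is nondecreasing, and $\mathbb EG^2\le Cm$. Let $\mathcal E$ be the event that $G\le m^{3/5}$ at all the levels considered. Chebyshev's inequality on dyadic intervals gives $P(\mathcal E^c)\le Cm_0^{-1/5}$. We work on $\mathcal E$, with $m_0$ large.

Let $0\le y\le c_1\sigma_0$. By (3.14), at least $m+nf_0y/2-G$ errors are at most $\xi+y$, and at most $m-nf_0y/2+G$ errors are at most $\xi-y$. Take $y=CG/(nf_0)$. Then both order statistics $e_{(k\pm l)}$ of Lemma 3.3(c) lie within $y$ of $\xi$, and so
$$|e_{(k)}-\xi|+\tau\le CG/(nf_0).\tag{3.15}$$
Thus $[e_{(k)}-2K\tau,e_{(k)}+2K\tau]$ lies in the nonrandom interval $I_\alpha$ with center $\xi$ and radius $C\sigma_0m^{-2/5}$. For this interval, (3.14) gives
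$$nF(I_\alpha)\le Cm^{3/5},\qquad n\zeta\le Cm^{1/5}.$$
By Lemma 3.3(a),
$$\sum_i|z_i||\delta_i|\le\omega(|z|,I_\alpha)+Cnf_0\tau\le CG,\tag{3.16}$$
and likewise $D\le CG$. Hence $|\Gamma_n|\le Cn^{-1/2}G$, and (2.3) follows as in (3.11).

*Step 3: integration over the levels of Step 2.* Put $\lambda(\alpha)=L\sigma_0m^{-1/2}$. By (3.15), $L\tau\le C\lambda Gm^{-1/2}$. Take $\gamma=m^{-1/(5p)}$. Then (3.5) and the Cauchy–Schwarz inequality give
$$\mathbb EW_\gamma(I_\alpha)\le C\gamma^{-p/2}m^{3/10}=Cm^{2/5}.$$
Lemma 3.4 yields
$$n^{1/2}|\Gamma_n|\le W_\gamma(I_\alpha)+C[m^{1/5}+\gamma G+(L\tau)^{1/2}G],$$
and therefore
$$\mathbb E[|\Gamma_n|;\mathcal E]\le C\alpha^{1/2}\big(m^{-1/(10p)}+\lambda^{1/2}\big).$$

If $\lambda>1$, then $\Theta$ is compact and $nf_0\tau\le Cm^{1/2}/\lambda$. In this case (3.4), (3.5) and (3.16) give
$$\mathbb E[|\Gamma_n-V_n|;\mathcal E]\le C\alpha^{1/2}(m^{-1/5}+\lambda^{-1}).$$
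Let $\Lambda$ be the nonrandom set of levels in $(m_0/n,\varepsilon]$ with $\lambda>1$. The two bounds combine to
$$\mathbb E[|\Gamma_n-V_n\mathbb 1_\Lambda|;\mathcal E]\le C\alpha^{1/2}\big\{m^{-1/(10p)}+\min(\lambda,\lambda^{-1})^{1/2}\big\}.$$

Either $\lambda\equiv0$, or $d\log\lambda/d\log\alpha=\sigma'(\xi)-\frac12\le-\frac14$ for small $\varepsilon$. So each term in braces decays geometrically in $j$ away from a single block $B_j$. The suprema of the braces over the sets $B_j\cap(m_0/n,\varepsilon]$ thus have a sum of squares bounded uniformly in $n$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\int_{(m_0/n,\varepsilon]}|\Gamma_n-V_n\mathbb 1_\Lambda|\,d\varphi;\ \mathcal E\Big]\le C\Big(\sum_{j:2^{-j-1}<\varepsilon}q_j^2\Big)^{1/2}.\tag{3.17}$$

Finally, $\int_\Lambda V_n\,d\varphi$ is a centered linear rank statistic. Its scores are those generated by the function $\varphi_\Lambda$ with $d\varphi_\Lambda=\mathbb 1_\Lambda d\varphi$. Let $U$ be uniform on $(0,1)$. The permutation variance formula and Jensen's inequality bound the variance of this statistic by
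$$C\operatorname{Var}\varphi_\Lambda(U)\le C\iint_{(0,\varepsilon]^2}(\min(s,t)-st)\,d\varphi(s)\,d\varphi(t).\tag{3.18}$$
The same integral over $(0,1)^2$ equals $\operatorname{Var}\varphi(U)<\infty$. Hence (3.17) and (3.18) both tend to zero with $\varepsilon$. Since $m_0$ can be arbitrarily large, (2.4) follows. $\square$

We next show that (3.9) cannot be weakened in Theorem 3.2(ii). It follows also that Theorem 3.3 needs some tail condition.

**Theorem 3.4.** *Consider the linear case with $p=1$ and $n=3N$. Take $N$ observations at each of $x=-1,0,1$, with $z=1,-2,1$, respectively. Let $\varphi$ be any nondecreasing square-integrable function violating (3.9). Then there is a positive, bounded, infinitely differentiable error density for which $|S_n|\xrightarrow{p}\infty$, although $S_n^*=O_p(1)$.*

An example of such a function is $\varphi(u)=-u^{-1/2}/(2-\log u)$.

*Proof.* The variance bound used in (3.18) gives $S_n^*=O_p(1)$. By reflection, we may assume that (3.9) diverges at 0. Choose $\epsilon_N\to0$, with $\epsilon_N\ge N^{-1/2}$, such that
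$$\int_{(N^{-1/2},\epsilon_N]}u^{1/2}d\varphi(u)\to\infty.\tag{3.19}$$
Take a smooth, positive, decreasing function $\chi$ on $(0,1)$ with $\chi(3\epsilon_N)\ge N$ for all large $N$. Its integral diverges at 0. Define
$$F^{-1}(u)=-\exp\int_u^{1/2}\chi(s)\,ds,\qquad 0<u\le\tfrac12.$$
Continue $F^{-1}$ smoothly, with a positive derivative, so that near 1 it equals a constant minus $\log(1-u)$.

The resulting density has the stated properties, and its right tail satisfies (F.3). The function $F$ is convex below its median $-1$. For large $N$ and $u\le2\epsilon_N$ we have $|F^{-1}(u+1/N)|\le e^{-1}|F^{-1}(u)|$, and hence
$$F(y/2)\le F(y)+1/N\qquad\text{if }F(y)\le2\epsilon_N.\tag{3.20}$$

For $j=-1,0,1$, let $y_j$ be the fitted value at $x=j$ minus $\theta_0+j\theta$. Put $u_j=F(y_j)$ and
$$k_j=\sum_{i:x_i=j}(1-\hat a_i),\qquad X_j(u)=\#\{i:x_i=j,\ F(e_i)\le u\}-Nu.$$
Linearity, (2.1) and (2.2) give
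$$y_{-1}+y_1=2y_0,\qquad k_{-1}=k_1,\qquad |k_j-Nu_j-X_j(u_j)|\le1.\tag{3.21}$$
Moreover, $-S_n=n^{-1/2}\int Z\,d\varphi$, where $Z=k_{-1}+k_1-2k_0$.

The levels $\alpha\le m_0/n$ contribute $o(1)$ to $S_n$, since $|Z|\le2n\alpha$. The levels $\alpha>\frac14$ contribute $O_p(1)$, by Lemma 3.5, the right-tail part of the proof of Theorem 3.3, and the variance bound for rank statistics.

Consider $m_0/n<\alpha\le\frac14$, and again write $m=n\alpha$. Add the three group indicators to $\mathcal W$. As in Step 2 above, with probability at least $1-Cm_0^{-1/5}$,
$$M(\alpha)+\sum_j\sup_{u\le2\alpha}|X_j(u)|\le m^{3/5}$$
at all these levels. On this event, Lemma 3.3(d) gives $|k_j-N\alpha|\le Cm^{3/5}$. The function $Nu+X_j(u)$ is nondecreasing. So for large $m_0$, (3.21) implies first $u_j\le2\alpha$, and then $N|u_j-\alpha|\le Cm^{3/5}$.

Convexity of $F$ gives $u_{-1}+u_1-2u_0\ge0$. If $\alpha\le\epsilon_N$, more is true. The $y_j$ are negative, so $y_0\le\frac12\min(y_{-1},y_1)$. Then (3.20) and (3.21) give
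$$N(u_{-1}+u_1-2u_0)\ge N|u_1-u_{-1}|-2\ge|X_1(u_1)-X_{-1}(u_{-1})|-4.$$
Consequently,
$$Z(\alpha)\ge(X_{-1}+X_1-2X_0)(\alpha)+\mathbb 1[\alpha\le\epsilon_N]\,|X_1(\alpha)-X_{-1}(\alpha)|-\varrho(\alpha),$$
where
$$\varrho(\alpha)=8+2\sum_j\sup_{N|u-\alpha|\le Cm^{3/5}}|X_j(u)-X_j(\alpha)|.$$

Integrate with respect to $n^{-1/2}d\varphi$. The first term has mean zero and bounded variance. By (3.5), $n^{-1/2}\mathbb E\varrho\le C\alpha^{1/2}m^{-1/5}$, so the last term is $O_p(1)$ as in (3.17). For large $N$, the middle term is at least
$$\Xi_n=n^{-1/2}\int_{(N^{-1/2},\epsilon_N]}|X_1-X_{-1}|\,d\varphi.$$

On this range, $X_1(\alpha)-X_{-1}(\alpha)$ has variance $2N\alpha(1-\alpha)$ and fourth moment at most $C(N\alpha)^2$. By Hölder's inequality, its absolute mean is at least a positive multiple of $(N\alpha)^{1/2}$. Hence $\mathbb E\Xi_n\to\infty$ by (3.19).

Replacing one $U_i=F(e_i)$ by an independent copy $U_i'$ changes $\Xi_n$ by at most $n^{-1/2}|\varphi(U_i)-\varphi(U_i')|$, almost surely. The Efron–Stein inequality gives $\operatorname{Var}\Xi_n\le\operatorname{Var}\varphi(U)$. Thus $\Xi_n\xrightarrow{p}\infty$. Since $m_0$ can be arbitrarily large, $S_n\xrightarrow{p}-\infty$. $\square$

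## 4. Application: Tests with untruncated scores under a nuisance nonlinear regression

Suppose that
$$Y_i=\theta_0+g(\mathbf x_i,\boldsymbol\theta)+\mathbf z_i'\boldsymbol\beta+e_i,\qquad i=1,\dots,n,$$
and that we wish to test $\mathbf H_0:\boldsymbol\beta=\mathbf 0$. Assume that $\boldsymbol\Sigma_n=n^{-1}\sum\mathbf d_i\mathbf d_i'$ converges to a positive definite matrix $\boldsymbol\Sigma$. All quantiles and scores are computed in model (1.1).

To estimate $\boldsymbol\Sigma$ we need an estimator of $\boldsymbol\theta$ that works for every density, including one that vanishes near its median. Let $\tilde{\boldsymbol\theta}_n$ be the coordinatewise median of $\hat{\mathbf t}(\alpha)$, for $\alpha$ uniform on $(0,1)$, projected onto $\Theta$. Under $\mathbf H_0$ and (F.1), Lemma 3.5, Fatou's lemma and dominated convergence give
$$\lim_{B\to\infty}\limsup_{n\to\infty}\mathbb E\operatorname{Leb}\{\alpha:\tau(\alpha)>Bn^{-1/2}\}=0.$$
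So $\tilde{\boldsymbol\theta}_n$ is $\sqrt n$-consistent.

Let $\widehat{\boldsymbol\Sigma}_n$ be $\boldsymbol\Sigma_n$ computed with $\dot g_i(\tilde{\boldsymbol\theta}_n)$ in place of $\dot g_i(\boldsymbol\theta)$. For a nonconstant score function $\varphi$, put
$$\mathcal T_n=A^{-2}(\varphi)\,\mathbf S_n'\widehat{\boldsymbol\Sigma}_n^{-1}\mathbf S_n,\qquad A^2(\varphi)=\operatorname{Var}\varphi(U).$$

**Corollary 4.1.** *Assume any of the sets of conditions that give (2.4) in Theorem 3.2 or 3.3. Under $\mathbf H_0$, $\mathcal T_n$ converges in distribution to $\chi^2_r$.*

*Suppose also that $f$ has finite Fisher information, and put $\varphi_f=-(f'/f)\circ F^{-1}$. Under $\boldsymbol\beta=n^{-1/2}\boldsymbol\beta_0$, the limit is noncentral $\chi_r^2$ with noncentrality*
$$A^{-2}(\varphi)\Big(\int_0^1\varphi(u)\varphi_f(u)\,du\Big)^2\boldsymbol\beta_0'\boldsymbol\Sigma\boldsymbol\beta_0 .$$

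*Proof.* By (A.1), $\widehat{\boldsymbol\Sigma}_n\xrightarrow{p}\boldsymbol\Sigma$. The $\mathbf d_i$ sum to zero and satisfy (Z.1). The step functions defined by the scores $b_i^*$ converge in $L_2$ to $\varphi-\int\varphi$. Hájek's representation [6, Section V.1] and (2.4) therefore give, under $\mathbf H_0$,
$$\mathbf S_n=n^{-1/2}\sum_i\mathbf d_i\varphi(F(e_i))+o_p(1),$$
which converges in distribution to $N(\mathbf 0,A^2(\varphi)\boldsymbol\Sigma)$.

The local alternatives are contiguous [6, Section VI.2]. Since $n^{-1}\sum\mathbf d_i\mathbf z_i'=\boldsymbol\Sigma_n$, Le Cam's third lemma shifts the mean to $\boldsymbol\Sigma\boldsymbol\beta_0\int\varphi\varphi_f$. $\square$

The comparison of two groups of patients discussed in [11] has bounded $z_i$ when the group sizes are of the same order. There, the untruncated Wilcoxon and van der Waerden tests have the correct asymptotic level under every error density. For densities with finite Fisher information, their Pitman efficiencies equal those of the ordinary rank tests. If the variance is finite as well, the Chernoff–Savage inequality [1] applies, and the van der Waerden test is at least as efficient as the least squares test.

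By contrast, for every monotone score function violating (3.9), Theorem 3.4 provides a design and a smooth density under which $\mathcal T_n$ rejects a true hypothesis with probability tending to one.
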